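# RIDGELETS: ONE INEQUALITY FOR BOTH MINIMAX BOUNDS

Claude

*Autonomous unpublished manuscript*

Candès [*Ann. Statist.* **31** (2003) 1561–1599] showed that, in Gaussian white noise, thresholding a ridgelet series comes within a logarithmic factor of the minimax risk over the balls of the ridge spaces $R^s_{p,q}$. His proof orthogonalizes a family of nearly orthogonal ridgelets and quotes three estimates from his thesis.

This article gives a short, self-contained proof for the same estimator and the whole range $1\le p,q\le\infty$, $s>d(1/p-1/2)_+$. We bound the norm of a suitably localized sum of ridgelets by integrating by parts. This inequality gives the lower bound, with no orthogonalization, and its dual gives the upper bound. An appendix deduces Candès's companion theorem on functions with a jump across a hyperplane.

*AMS subject classifications.* Primary 62G07, 62C20; secondary 41A30.

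*Key words and phrases.* Ridgelets, Radon transform, white noise model, minimax risk, thresholding, duality.

**1. Introduction.** Suppose that a real function $f$ on the cube $Q=[0,1]^d$ is observed in the model

$$Y(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in Q, \tag{1.1}$$

where $W$ is standard white noise, and that an estimator $\hat f$ is judged by its risk $E\|\hat f-f\|_{L_2(Q)}^2$. Projection pursuit and feedforward neural networks build $\hat f$ out of ridge functions $g(u\cdot x)$. For which estimands is this a good strategy?

1.1. *Ridgelet estimation.* The main theorem of Candès (2003), Theorem 5.1 there, gives an answer. It concerns classes $R^s_{p,q}(C)$ in which smoothness is imposed on the Radon transform of $f$. The minimax risk over such a class is at least of order $(\varepsilon^2)^{2s/(2s+d)}$, and soft thresholding in a ridgelet frame attains this order up to a factor $\log(1/\varepsilon)$. Our purpose is to simplify the proof.

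1.2. *Difficulties.* The original argument, which is the only one we know, overcomes three obstacles separately.

1. *Are there many hypotheses in the class?* Sums of windowed ridgelets at one scale are placed in the class by a norm estimate, Lemma A.2 of that paper, quoted from the thesis of Candès (1998).
2. *Can they be made orthogonal?* A special packing of the sphere and a second estimate from the thesis make their Gram matrix $G$ diagonally dominant. A bound for $G^{-1/2}$ on $\ell_\infty$ then produces an orthogonal hypercube.
3. *Are the frame coefficients sparse?* The class is defined by a continuous transform, of which the estimator uses only samples. The passage between the two, inequality (5.11) of that paper, is a third result of the thesis.

Nearly orthogonal ridge functions also underlie the entropy lower bounds of Siegel and Xu (2021). Minimax rates for neural network classes are studied by Klusowski and Barron (2017) and Parhi and Nowak (2021), and He and Tian (2026) compare Radon-domain $L_p$ spaces with Sobolev spaces. These works concern other classes than ours.

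1.3. *Overview.* We change the way a ridgelet is localized. We first integrate its profile $2m$ times, then multiply by a window, and finally apply $\Delta^m$. Nothing is altered where the window equals one, but the result has exact vanishing moments. A single norm estimate, Lemma 2.1, therefore holds for negative as well as positive smoothness. The positive case settles the first question, and the negative case settles the third by duality. The second question disappears, because the lower bound needs only Bessel's inequality, which is the case of smoothness zero.

Several ideas are borrowed. Using localized ridgelets at one scale as hypotheses, and exploiting the decay of their interaction with the angle, are due to Candès. The duality between analysis and synthesis is familiar from Frazier and Jawerth (1985), and powers of the Laplacian supply the vanishing moments of the local means of Triebel (1992). The testing argument is that of Assouad (1983); see also Yu (1997). The thresholding calculation follows Donoho and Johnstone (1994) and Donoho, Johnstone, Kerkyacharian and Picard (1995).

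Section 2 proves the lemma, Section 3 defines the estimator, and Section 4 states and proves the theorem. Section 5 contains some comments. The Appendix treats linear singularities and is not needed for the main theorem.

**2. Ridgelets.** Fix $s>0$ and an integer $m$ with $2m>s+d/2$. As in Candès (2003), the profile $\psi\ne0$ is real and compactly supported, with enough regularity and vanishing moments. Specifically, we take $\psi\in C^{2m}(\mathbb R)$ with $2m+d$ vanishing moments. For $-2m-d\le n\le 2m$ we then have continuous, compactly supported functions $\psi^{(n)}$, where negative orders denote primitives.

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters, the ridgelet system and the windows chosen below. They never depend on the scale, the coefficients, the estimand or $\varepsilon$.

2.1. *The continuous transform.* For integrable $f$, $a>0$, $u\in\mathbb S^{d-1}$ and $b\in\mathbb R$, let

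$$\mathcal R_f(a,u,b)=a^{-1/2}\int f(x)\,\psi\Big(\frac{u\cdot x-b}{a}\Big)\,dx.$$

For $\sigma\in\mathbb R$ and $1\le p,q\le\infty$, the norm of the ridge space $\dot R^\sigma_{p,q}$ is

$$\|f\|_{\sigma,p,q}=\Big\|\,a^{-\sigma-d/2}\,\|\mathcal R_f(a,\cdot,\cdot)\|_{L_p(du\,db)}\Big\|_{L_q(da/a)}, \tag{2.1}$$

where $du$ is surface measure.

Write $\mathcal F$ for the Fourier transform. As a function of $b$, $\mathcal R_f$ has Fourier transform $a^{1/2}\mathcal Ff(\eta u)\overline{\mathcal F\psi(a\eta)}$. Apply Plancherel's theorem in $b$, integrate in $a$ and use polar coordinates. For $f\in L_1\cap L_2$ and $0\le\sigma\le s$ this gives

$$\|f\|_{\sigma,2,2}^2=\kappa_\sigma\int|\zeta|^{2\sigma}|\mathcal Ff(\zeta)|^2\,d\zeta,\qquad \kappa_\sigma=\frac1{2\pi}\int\frac{|\mathcal F\psi(\eta)|^2}{|\eta|^{d+2\sigma}}\,d\eta\in(0,\infty). \tag{2.2}$$

In particular, $\|f\|_{0,2,2}$ is a constant multiple of $\|f\|_2$, which is the Parseval relation of Candès (1999). Polarization and Hölder's inequality yield

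$$|\langle f,g\rangle|\lesssim\|f\|_{\sigma,p,q}\,\|g\|_{-\sigma,p',q'},\qquad f,g\in L_1\cap L_2, \tag{2.3}$$

where $p',q'$ are the conjugate exponents.

2.2. *The discrete transform.* At each scale $j\ge j_0\ge0$ we are given directions $u_\ell$, $\ell\in\Lambda_j$, with spacing of order $2^{-j}$. We use only that

$$\#\Lambda_j\gtrsim2^{j(d-1)},\qquad \#\{\ell\in\Lambda_j:|u_\ell-u|\le r2^{-j}\}\lesssim r^{d-1} \tag{2.4}$$

for all unit vectors $u$ and all $r\ge1$. Any maximal $2^{-j}$-separated subset of the sphere qualifies. The discrete ridgelets are

$$\psi_i(x)=2^{j/2}\psi(2^ju_\ell\cdot x-k),\qquad i=(j,\ell,k),\quad \ell\in\Lambda_j,\ k\in\mathbb Z.$$

Let $\mathcal I_j$ index those at scale $j$ that are nonzero in $L_2(Q)$. Then $\#\mathcal I_j\lesssim2^{jd}$, with the reverse inequality for large $j$, and $\|\psi_i\|_{L_2(Q)}\lesssim1$. We write

$$\Theta_jf=(\langle f,\psi_i\rangle)_{i\in\mathcal I_j}.$$

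2.3. *Sums of ridgelets at one scale.* Put $N=2^j$ and $D=N^{-2}\Delta$. Given real coefficients $\xi=(\xi_{\ell k})$ indexed by $\mathcal I_j$, define the ridge functions

$$h_{\ell,n}(x)=N^{1/2}\sum_k\xi_{\ell k}\,\psi^{(n)}(Nu_\ell\cdot x-k).$$

They satisfy $\nabla h_{\ell,n}=Nu_\ell\,h_{\ell,n+1}$, so that $Dh_{\ell,n}=h_{\ell,n+2}$. For a fixed window $w\in C_c^\infty(\mathbb R^d)$, set

$$S\xi=D^mH,\qquad H=w\sum_\ell h_{\ell,-2m}. \tag{2.5}$$

The function $S\xi$ is continuous and vanishes off the support of $w$. *On any open set where $w=1$, it equals $\sum_i\xi_i\psi_i$.*

LEMMA 2.1. *For $|\sigma|\le s$ and $1\le p,q\le\infty$,*

$$\|S\xi\|_{\sigma,p,q}\lesssim N^{\sigma+d/2-d/p}\,\|\xi\|_p.$$

PROOF. We treat first the angle and then the scale.

*Angular localization.* Let

$$\rho_\ell(u)=N\,|u_\ell-(u_\ell\cdot u)u|,\qquad \omega_\ell(u)=(1+\rho_\ell(u))^{-d}. \tag{2.6}$$

If $\rho_\ell(u)\le r$, then $u_\ell$ is within $\sqrt2\,r/N$ of $u$ or $-u$. For $r\ge1$, this allows $O(r^{d-1})$ indices $\ell$ when $u$ is fixed, and a set of $u$ of measure $O((r/N)^{d-1})$ when $\ell$ is fixed. Summing over dyadic $r$, we get

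$$\sum_\ell\omega_\ell(u)\lesssim1,\qquad\int\omega_\ell(u)\,du\lesssim N^{1-d}. \tag{2.7}$$

Let $RF(u,t)=\int_{u\cdot x=t}F$ be the Radon transform, and fix $v\in C_c^\infty(\mathbb R^d)$. The terms of $h_{\ell,n}$ are carried by parallel strips of width $O(1/N)$ with bounded overlap. Hölder's inequality on each hyperplane therefore gives

$$\|R(vh_{\ell,n})(u,\cdot)\|_{L_p(dt)}\lesssim\|h_{\ell,n}\|_{L_p(\operatorname{supp}v)}\lesssim c_\ell:=N^{1/2-1/p}\|(\xi_{\ell k})_k\|_p$$

for $-2m-d\le n\le2m$. Now let $|n|\le2m$, and suppose that $\rho=\rho_\ell(u)>1$. Let $e$ be the unit vector along the projection of $u_\ell$ on $u^\perp$. Then $Ne\cdot u_\ell=\rho$, so $h_{\ell,n}=\rho^{-d}\partial_e^dh_{\ell,n-d}$. Since $e$ is tangent to the hyperplane of integration,

$$R(vh_{\ell,n})(u,t)=(-\rho)^{-d}\,R\big((\partial_e^dv)\,h_{\ell,n-d}\big)(u,t).$$

The preceding bound thus improves to $c_\ell\,\omega_\ell(u)$ for every $u$. Summing over $\ell$,

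$$\Big\|R\Big(v\sum_\ell h_{\ell,n}\Big)\Big\|_{L_p(du\,dt)}\lesssim\Big\|\sum_\ell c_\ell\omega_\ell\Big\|_{L_p(du)}\lesssim\Gamma:=N^{1/2-d/p}\|\xi\|_p. \tag{2.8}$$

The last step follows from (2.7), directly if $p=\infty$ and through Hölder's inequality $(\sum c_\ell\omega_\ell)^p\lesssim\sum c_\ell^p\omega_\ell$ otherwise.

By Leibniz's rule, $D^{2m}H$ is a fixed linear combination of the functions

$$N^{-|\beta|}\,\partial^\beta w\sum_\ell u_\ell^\gamma\,h_{\ell,|\gamma|-2m},\qquad|\beta|+|\gamma|=4m.$$

The factors $N^{-|\beta|}u_\ell^\gamma$ have modulus at most one and can be absorbed in $\xi$. Hence (2.8) gives

$$\|RH\|_{L_p(du\,dt)}+\|R(D^{2m}H)\|_{L_p(du\,dt)}\lesssim\Gamma. \tag{2.9}$$

*Localization in scale.* Put $g_n(x)=\psi^{(n)}((u\cdot x-b)/a)$, so that $Dg_n=(aN)^{-2}g_{n+2}$. Integrating by parts in either direction,

$$a^{1/2}\mathcal R_{S\xi}(a,u,b)=\langle D^mH,g_0\rangle=(aN)^{-2m}\langle H,g_{2m}\rangle=(aN)^{2m}\langle D^{2m}H,g_{-2m}\rangle.$$

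As a function of $b$, $\langle F,g_n\rangle=\int RF(u,t)\,\psi^{(n)}((t-b)/a)\,dt$ is the convolution of $RF(u,\cdot)$ with a kernel of $L_1$ norm $O(a)$. By Young's inequality and (2.9),

$$\|\mathcal R_{S\xi}(a,\cdot,\cdot)\|_{L_p(du\,db)}\lesssim a^{1/2}\min\{aN,(aN)^{-1}\}^{2m}\,\Gamma.$$

Insert this in (2.1). Since $|\sigma+(d-1)/2|<2m$, rescaling $a$ gives $\|S\xi\|_{\sigma,p,q}\lesssim N^{\sigma+(d-1)/2}\,\Gamma$, as claimed. □

Fix an open ball $\Omega\supset Q$.

COROLLARY 2.2. *If $f\in L_2$ is supported in $\Omega$, $0\le\sigma\le s$ and $1\le p,q\le\infty$, then*

$$\|\Theta_jf\|_p\lesssim2^{-j(\sigma+d/2-d/p)}\,\|f\|_{\sigma,p,q}.$$

PROOF. Take $w=1$ on $\Omega$. By (2.3) and the lemma,

$$\sum_{i\in\mathcal I_j}\xi_i\langle f,\psi_i\rangle=\langle f,S\xi\rangle\lesssim\|f\|_{\sigma,p,q}\,N^{-\sigma+d/2-d/p'}\|\xi\|_{p'}.$$

Take the supremum over $\|\xi\|_{p'}\le1$. □

For $\sigma=0$ and $p=q=2$, the lemma and its corollary read

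$$\|S\xi\|_2\lesssim\|\xi\|_2,\qquad\|\Theta_jf\|_2\lesssim\|f\|_2. \tag{2.10}$$

**3. Thresholding in white noise.**

3.1. *The estimator.* The estimator of Candès (2003) is defined relative to a given ridgelet frame; such frames are constructed in Candès (1999). Thus let $\mathcal I$ index the ridgelets in $\bigcup_j\mathcal I_j$ together with finitely many bounded coarse-scale elements, and suppose that

$$A\|f\|_2^2\le\sum_{i\in\mathcal I}\langle f,\psi_i\rangle^2\le B\|f\|_2^2,\qquad f\in L_2(Q), \tag{3.1}$$

with $0<A\le B<\infty$. Write $\theta_i=\langle f,\psi_i\rangle$. The canonical dual frame $(\tilde\psi_i)$ has upper bound $A^{-1}$, and $f=\sum\theta_i\tilde\psi_i$.

The empirical coefficients are $y_i=\int_Q\psi_i\,dY=\theta_i+\varepsilon_iz_i$, where $\varepsilon_i=\varepsilon\|\psi_i\|_{L_2(Q)}\lesssim\varepsilon$ and each $z_i$ is standard normal. Given a finest scale $J$, let $\mathcal I'=\mathcal I\setminus\bigcup_{j>J}\mathcal I_j$ and $\lambda=(2\log\#\mathcal I')^{1/2}$. The thresholding estimator is

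$$\hat f_J=\sum_{i\in\mathcal I'}\hat\theta_i\tilde\psi_i,\qquad\hat\theta_i=\operatorname{sgn}(y_i)\,(|y_i|-\lambda\varepsilon_i)_+. \tag{3.2}$$

3.2. *An oracle inequality.* The next bound is standard. We include its proof for completeness.

LEMMA 3.1. *For $f\in L_2(Q)$ and $\tau=\lambda\varepsilon$,*

$$E\|\hat f_J-f\|_2^2\lesssim\varepsilon^2+\sum_{i\in\mathcal I'}\min(\theta_i^2,\tau^2)+\sum_{j>J}\|\Theta_jf\|_2^2.$$

PROOF. When $|z_i|\le\lambda$, the estimate $\hat\theta_i$ lies between $0$ and $\theta_i$, within $2\lambda\varepsilon_i$ of $\theta_i$. Soft thresholding is 1-Lipschitz, so in all cases

$$|\hat\theta_i-\theta_i|\le\min(|\theta_i|,2\lambda\varepsilon_i)+\varepsilon_i(|z_i|-\lambda)_+.$$

With $\phi$ the standard normal density,

$$E(|z_i|-\lambda)_+^2=2\int_0^\infty t^2\phi(t+\lambda)\,dt\le e^{-\lambda^2/2}=1/\#\mathcal I'.$$

Square, sum over $\mathcal I'$ and use $\|\hat f_J-f\|_2^2\le A^{-1}\|\hat\theta-\theta\|_2^2$, where $\hat\theta_i=0$ off $\mathcal I'$. □

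**4. The minimax theorem.**

4.1. *Statement.* Let $R^s_{p,q}(C)$ be the set of integrable functions supported in $Q$ with $\|f\|_{s,p,q}\le C$.

THEOREM 4.1 [Candès (2003), Theorem 5.1]. *Let $C>0$, $1\le p,q\le\infty$ and*

$$s':=s-d(1/p-1/2)_+>0.$$

*There are constants $K,K'>0$ such that the following hold for all sufficiently small $\varepsilon$.*

(i) *Every estimator $\hat f$ satisfies*

$$\sup_{f\in R^s_{p,q}(C)}E\|\hat f-f\|_2^2\ge K\,(\varepsilon^2)^{2s/(2s+d)}.$$

(ii) *If $J=\lfloor\alpha\log_2(1/\varepsilon)\rfloor$, where $\alpha$ is fixed and $\alpha s'\ge2s/(2s+d)$, then*

$$\sup_{f\in R^s_{p,q}(C)}E\|\hat f_J-f\|_2^2\le K'\,\big(\varepsilon^2\log(1/\varepsilon)\big)^{2s/(2s+d)}.$$

*For given $d$, $C$, $\alpha$ and ridgelet system, the constants depend only on $s,p,q$.*

Since $2s/(2s+d)<1$, part (ii) implies the original bound, which has a full factor $\log(1/\varepsilon)$.

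4.2. *The lower bound.* Choose a window $w$ supported in $Q$ and equal to one on an open ball $U$. Let $I\subset\mathcal I_j$ consist of the indices whose hyperplane $\{Nu_\ell\cdot x=k\}$ meets the concentric ball of half the radius. For large $N$, each direction contributes $\asymp N$ indices. Moreover, the parallel hyperplanes within distance $O(1/N)$ of such a hyperplane cut $U$ in sections of area $\gtrsim1$. Thus

$$\#I\asymp N^d,\qquad\int_U\psi_i^2\gtrsim1\quad(i\in I).$$

Our hypotheses are

$$f_\xi=\varepsilon\,S\xi,\qquad\xi\in\{0,1\}^I.$$

By Lemma 2.1, $\|f_\xi\|_{s,p,q}\le C_1\varepsilon N^{s+d/2}$ for some constant $C_1$. Let $N$ be the largest power of two for which the right-hand side is at most $C$. Then every $f_\xi$ belongs to $R^s_{p,q}(C)$, and $N\asymp\varepsilon^{-2/(2s+d)}$.

Consider any estimator $\hat f$, which we may assume takes values in $L_2(Q)$. Put $\hat t_i=\int_U\hat f\psi_i$ and $t_i(\xi)=\int_Uf_\xi\psi_i$. The second inequality in (2.10), applied to $\mathbb 1_U(\hat f-f_\xi)$, gives

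$$\|\hat f-f_\xi\|_2^2\gtrsim\sum_{i\in I}(\hat t_i-t_i(\xi))^2. \tag{4.1}$$

Suppose that $\xi$ and $\xi'$ differ only in coordinate $i$. Then $f_\xi-f_{\xi'}=\pm\varepsilon\psi_i$ on $U$, so $|t_i(\xi)-t_i(\xi')|\gtrsim\varepsilon$. On the other hand, $\|f_\xi-f_{\xi'}\|_2\lesssim\varepsilon$ by the first inequality in (2.10). The corresponding laws of $Y$ are Gaussian shifts, and their overlap is

$$\int\min(dP_\xi,dP_{\xi'})=2\Phi\Big(-\frac{\|f_\xi-f_{\xi'}\|_2}{2\varepsilon}\Big)\gtrsim1,$$

where $\Phi$ is the standard normal distribution function. Consequently,

$$E_\xi(\hat t_i-t_i(\xi))^2+E_{\xi'}(\hat t_i-t_i(\xi'))^2\ge\tfrac12\big(t_i(\xi)-t_i(\xi')\big)^2\int\min(dP_\xi,dP_{\xi'})\gtrsim\varepsilon^2.$$

Take expectations in (4.1) and average over $\xi$, pairing the vertices in this way for each $i$. We obtain

$$\max_\xi E_\xi\|\hat f-f_\xi\|_2^2\gtrsim\varepsilon^2N^d\asymp(\varepsilon^2)^{2s/(2s+d)},$$

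which proves (i).

4.3. *The upper bound.* Put $r=\min(p,2)$, so that $s'=s+d/2-d/r$. For $f\in L_2(Q)$, Corollary 2.2 gives

$$\|\Theta_jf\|_2\le\|\Theta_jf\|_r\lesssim2^{-js'}\|f\|_{s,p,q}. \tag{4.2}$$

When $p>2$ we have also used Hölder's inequality and $\#\mathcal I_j\lesssim2^{jd}$.

We check that every $f\in R^s_{p,q}(C)$ is square integrable. Contract $f$ toward the center of $Q$ by the factor $1-1/n$, and convolve with a bounded probability density supported in $\{|x|\le1/(2n)\}$. This gives $f_n\in L_2(Q)$ with $f_n\to f$ in $L_1$. In (2.1), a translation only shifts $b$ and a dilation only rescales $a$ and $b$, so the norms $\|f_n\|_{s,p,q}$ are bounded. The coarse-scale coefficients of $f_n$ are $O(\|f\|_1)$. By (4.2) and (3.1), the sequence $(f_n)$ is bounded in $L_2$, and Fatou's lemma gives $f\in L_2$.

We may therefore apply (4.2) and Lemma 3.1 to $f$. Here $\tau^2\asymp\varepsilon^2\log(1/\varepsilon)$. Let

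$$T=\tau^{-2/(2s+d)},\qquad\text{so that}\qquad\tau^2T^d=T^{-2s}=(\tau^2)^{2s/(2s+d)}. \tag{4.3}$$

There are $O(T^d)$ coefficients that are coarse or have $2^j\le T$. For the others we use $\min(\theta_i^2,\tau^2)\le\tau^{2-r}|\theta_i|^r$. Hence

$$\sum_{i\in\mathcal I'}\min(\theta_i^2,\tau^2)\lesssim\tau^2T^d+\tau^{2-r}\sum_{2^j>T}2^{-jrs'}\lesssim\tau^2T^d+\tau^{2-r}T^{-rs'}=2T^{-2s}.$$

The discarded scales contribute

$$\sum_{j>J}\|\Theta_jf\|_2^2\lesssim2^{-2Js'}\lesssim\varepsilon^{2\alpha s'}\le(\varepsilon^2)^{2s/(2s+d)}.$$

All three terms in Lemma 3.1 are thus $O(T^{-2s})$. This proves (ii) and completes the proof of Theorem 4.1. □

4.4. *Unknown smoothness.* For $s_0>0$, the choice $\alpha=1/s_0$ is admissible whenever $s'\ge s_0$. One estimator therefore obeys (ii) over all classes with $s'\ge s_0$ and $s<2m-d/2$.

**5. Discussion.** The hypotheses of Section 4.2 need not form an orthogonal cube, and the functions generating them may even be linearly dependent. Changing $\xi_i$ can move many of the quantities $t_{i'}$, but the argument only asks that it move $t_i$. For this reason we need neither a sparse packing of the sphere nor the inverse of a Gram matrix. The frame inequality (3.1) plays no part in the lower bound either.

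The profile defining the norm (2.1) enters the proof only through (2.2) and the integrability of its derivative and primitive of order $2m$. It may therefore differ from the profile of the frame. Any nonzero real Schwartz function with $2m+d$ vanishing moments will do.

## APPENDIX

We show here that Corollary 2.2 also yields Theorem 4.4 of Candès (2003). The original proof rests on the sparsity theorem of Candès (2001). We do not use that theorem, although we keep its plan of localizing in angle and in position, which Obermeier and Grohs (2016) also follow for another frame.

Let $H^t$ be the $L_2$ Sobolev space on $\mathbb R^d$. We need one classical fact [Strichartz (1967)]: *for $0\le t<1/2$, multiplication by the indicator of a half-space is bounded on $H^t$.*

Let $\mathcal M^s(C)$ consist of the functions supported in $Q$ that agree, on the two sides of some hyperplane $L$, with functions $f_+$ and $f_-$ satisfying $\|f_\pm\|_{H^s}\le C$.

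THEOREM A.1. *Suppose that $\psi$ has $n=\lceil s\rceil$ further vanishing moments, and let $J=\lfloor2\log_2(1/\varepsilon)\rfloor$. Then the bound of Theorem* 4.1(ii) *holds over $\mathcal M^s(C)$.*

PROOF. For fixed $v\in C_c^\infty(\Omega)$, Corollary 2.2 and (2.2) give

$$\|\Theta_j(vF)\|_2\lesssim N^{-t}\|F\|_{H^t},\qquad0\le t\le s,\quad N=2^j. \tag{A.1}$$

Section 2 applies equally to the profile $\psi^{(-n)}$, with the same index sets, so (A.1) holds for that profile too. Fix $w\in C_c^\infty(\Omega)$ equal to one on $Q$, so that $f=wf$.

Put $\sigma=s/(2s+d)<\min(s,1/2)$. Let $\nu$ be a unit normal to $L$, and let $P$ be the Fourier multiplier $(1+|\zeta'|^2)^{1/2}$, where $\zeta'$ is the projection of $\zeta$ on $\nu^\perp$. Powers of $P$ commute with the indicators of the two sides of $L$. Therefore

$$\|f\|_{H^\sigma}\le\|P^{s-\sigma}f\|_{H^\sigma}\lesssim\|f_+\|_{H^s}+\|f_-\|_{H^s}\lesssim1. \tag{A.2}$$

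By (A.1), the scales $j>J$ contribute $O(2^{-2J\sigma})=O((\varepsilon^2)^{2s/(2s+d)})$ in Lemma 3.1. With $T$ as in (4.3), the coarse elements and the scales $N\le T$ contribute $O(T^{-2s})$. At each remaining scale, take $M\ge1$ and divide $\mathcal I_j$ into three groups, using the notation (2.6).

1. *Indices with $\rho_\ell(\nu)>M$.* For a function $F$, integrate $\langle wF,\psi_i\rangle$ by parts $n$ times along the projection of $u_\ell$ on $\nu^\perp$. This gains a factor $\rho_\ell(\nu)^{-n}$ and changes the profile to $\psi^{(-n)}$. It replaces $wF$ by a combination, with bounded coefficients, of the products $\partial^\beta w\,\partial_L^\gamma F$ with $|\beta|+|\gamma|=n$. Here $\partial_L$ denotes derivatives in a fixed orthonormal basis of $\nu^\perp$. Applying (A.1) before and after this operation, we see that the coefficients of $wF$ in this group have $\ell_2$ norm
$$\lesssim N^{-\sigma}\min\big\{\|F\|_{H^\sigma},\,M^{-n}\|P^nF\|_{H^\sigma}\big\}.$$
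Split $f$ in frequency according to whether the symbol of $P$ exceeds $M$. Use the first bound for the high part and the second for the low part. By (A.2), the group has $\sum\theta_i^2\lesssim N^{-2\sigma}M^{2\sigma-2s}$.

2. *Other indices for which the smallest closed strip carrying $\psi_i$ misses $L\cap\Omega$.* The part of the strip in $\Omega$ is convex, so it lies on one side of $L$. Thus $\theta_i$ equals $\langle wf_+,\psi_i\rangle$ or $\langle wf_-,\psi_i\rangle$. By (A.1), this group has $\sum\theta_i^2\lesssim N^{-2s}$.

3. *The rest.* They involve $O(M^{d-1})$ directions. For each of these, $Nu_\ell\cdot x$ varies by $O(M)$ on $L\cap\Omega$, which leaves $O(M)$ values of $k$. This group has $O(M^d)$ members.

Choose $M=1+T(T/N)^{\sigma/s}$. Using (4.3), we find

$$\sum_{i\in\mathcal I_j}\min(\theta_i^2,\tau^2)\lesssim\tau^2+T^{-2s}\Big[(T/N)^{2\sigma^2/s}+(T/N)^{2s}+(T/N)^{d\sigma/s}\Big].$$

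The sum over dyadic $N$ with $T<N\le2^J$ is $O(J\tau^2+T^{-2s})$. This is $O(T^{-2s})$ because $J\lesssim T^d$, and Lemma 3.1 finishes the proof. □
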